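\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\DD{\mathcal{D}}
\def\NN{\mathcal{N}}
\def\TT{\mathcal{T}}
\def\cS{\mathcal{S}}
\def\VV{\mathcal{V}}
\def\KK{\mathcal{K}}
\def\MM{\mathcal{M}}
\def\CC{\mathcal{C}}
\def\xs{x^{\star}}
\def\vs{v^{\star}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Structured Signal Recovery From Corrupted Non-Linear Measurements at the Corruption-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structured signal is observed through Gaussian measurements, an unknown non-linearity, and an additive structured corruption. The known error bounds for general structures grow with the Gaussian width of the corruption, so they do not vanish when a constant fraction of the measurements is corrupted. We remove this width from the signal error. A Lasso procedure that adds its own Gaussian noise to the data attains the Plan--Vershynin rate for uncorrupted measurements, for arbitrary constraint sets and non-linearities of finite variance, up to an additive logarithmic term that we show to be necessary. For conic signal sets, convex corruption sets and mild non-linearities, a single program suffices, the logarithm disappears, and the guarantee extends to the phase transition of noiseless corrupted sensing. Without the added noise, the Lasso can be inconsistent.
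\end{abstract}

\section{Introduction}

A signal $\xs\in\R^n$ that lies in a set $\cS$ of low complexity can be estimated from $m\ll n$ noisy linear measurements $y\approx\Phi\xs$ by the $\cS$-Lasso,
\begin{equation}\label{eq:lasso}
\min_{x}\ \|y-\Phi x\|\quad\text{s.t.}\quad x\in\cS .
\end{equation}
For Gaussian $\Phi$, Plan and Vershynin \cite{PV} showed that the same program handles $y_i=f_i(\ip{\Phi_i}{\xs})$, where $\Phi_i^T$ are the rows of $\Phi$ and the $f_i$ are independent copies of an unknown, possibly random, map $f$. It estimates $\mu\xs$ with an error of order $\sigma\omega_1(\DD_x)/\sqrt m$. Here $\mu$ and $\sigma$ are the gain and the noise level of $f$, and $\omega_1(\DD_x)$ is the Gaussian width of the tangent cone of $\cS$.

Sun, Cui and Liu \cite{SCL} added a structured corruption $\vs\in\R^m$,
\begin{equation}\label{eq:model}
y_i=f_i(\ip{\Phi_i}{\xs})+\sqrt m\,\vs_i,\qquad i=1,\dots,m,
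\end{equation}
and studied the $\TT$-Lasso
\begin{equation}\label{eq:tlasso}
\min_{x,v}\ \|y-\Phi x-\sqrt m\,v\|\quad\text{s.t.}\quad (x,v)\in\TT .
\end{equation}
Let $\DD$ be the tangent cone of $\TT$ at $(\mu\xs,\vs)$, and let the uncorrupted measurements be centered with sub-Gaussian norm $\psi$. Their main theorem states that, for $m\ge C\omega_1(\DD)^2$ and a deviation parameter $s$, the solution $(x_0,v_0)$ of \eqref{eq:tlasso} satisfies
\begin{equation}\label{eq:old}
\|(x_0-\mu\xs,\,v_0-\vs)\|\le\frac{C}{\sqrt m}\big[(\sigma+\psi+\mu)\,\omega_1(\DD)+s\sigma\big]
\end{equation}
with high probability. The signal is thus charged for the complexity of the corruption. If one measurement in a thousand is corrupted, $\omega_1(\DD)$ is of order $\sqrt m$, and \eqref{eq:old} does not tend to zero.

Other results on general structures share this feature. They include the linear theory \cite{FM,CL}, the later guarantees for quantized measurements \cite{SCLq} and their uniform versions \cite{CLDN}, and the componentwise bounds for superposition models \cite{GB}, which depend on the largest of the widths. More is known for entrywise outliers. In linear regression, an adversarial fraction $\epsilon$ of outliers adds about $\epsilon$ to the error \cite{DT}, and oblivious outliers allow consistent estimation even when $\epsilon$ is close to one \cite{SBRJ,dNS,dLN}. There are related results for a known non-linearity \cite{DKPT}, and for the Huber loss with sparse signals and non-linear observations \cite{Tak}. These methods treat the residuals one at a time, and are not designed for a dense corruption that is, say, piecewise constant or of low rank.

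We show that the corruption, whatever its structure, need only affect the required number of measurements. We construct a unit vector $\hat x$ with
\[
\mu\|\hat x-\xs\|\le\frac{C\sigma}{\sqrt m}\big[\omega_1(\DD_x)+\sqrt{\log m}+s\big].
\]
Compared with \eqref{eq:old}, the joint width is replaced by that of the signal alone, and $\sigma+\psi+\mu$ is replaced by $\sigma$. Our assumptions on the model are as follows.
\begin{itemize}
\item Gaussian measurements: the $\Phi_i$ are i.i.d.\ $\NN(0,I_n)$ and independent of the $f_i$, and $\|\xs\|=1$.
\item Finite variance: $\bar y_i=f_i(\ip{\Phi_i}{\xs})$ is square integrable. It need not be centered or sub-Gaussian.
\item Oblivious or signal-dependent corruption: $\vs$ is fixed, as in \cite{SCL}, or more generally is a function of $\Phi\xs$, of $\bar y$, and of independent randomness. This includes saturation errors. It excludes an adversary who inspects all of $\Phi$.
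\end{itemize}

The main obstacle is that an estimate of $\vs$ depends on $\Phi$, so its error does not behave like noise. The usual remedy for a nuisance parameter is sample splitting \cite{FS}, but here the corruption on held-out rows cannot in general be predicted from the other rows. Instead, the decoder adds a Gaussian dither that hides the dependence. The idea of controlling adaptivity by added noise comes from adaptive data analysis \cite{DFH,RZ}, and noise is also added to the responses as a preprocessing step in \cite{dNS}. We further use the decomposition of $\Phi$ along $\xs$ from \cite{PV,PVY}, Gordon's comparison theorem \cite{Gor,TOH}, and a symmetry argument of Schechtman \cite{Sch}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its unit ball, and $\gamma,\gamma'$ for independent standard Gaussian vectors. A subscript $I$ selects the rows in $I$. The letters $C,c$ denote positive absolute constants, which may vary between occurrences. Constraint sets are closed. Minimizers are assumed to exist and are chosen by a fixed measurable rule, and $0/\|0\|$ denotes a fixed unit vector.

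\subsection{Convex Geometry}
The \emph{tangent cone} of $\cS$ at $x$ is $\DD(\cS,x)=\{t(x'-x):t\ge0,\ x'\in\cS\}$. Cones need not be convex. A set $\KK$ is \emph{star-shaped} if $\lambda\KK\subset\KK$ for $0\le\lambda\le1$. Its \emph{local Gaussian width} is
\[
\omega_t(\KK)=\E\sup_{h\in\KK\cap t\B}\ip{\gamma}{h}.
\]
The ratio $\omega_t(\KK)/t$ is non-increasing in $t$ for star-shaped sets, and constant for cones.

\subsection{High-Dimensional Probability}
\begin{fact}[Gaussian concentration {\cite[Theorem 5.5]{BLM}}]\label{f:conc}
If $F$ is $L$-Lipschitz and $X=F(\gamma)-\E F(\gamma)$, then $\E e^{rX}\le e^{r^2L^2/2}$ for all $r\in\R$. Hence $\E X^2\le L^2$ and $\PP\{X>\sqrt2Ls\}\le e^{-s^2}$ for $s\ge0$.
\end{fact}
By Jensen's inequality, replacing $\gamma$ by an orthogonal projection $P\gamma$ does not increase the expected supremum in $\omega_t$. So for star-shaped $\KK$, with probability at least $1-e^{-u^2}$,
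\begin{equation}\label{eq:star}
\ip{P\gamma}{h}\le\max\{\|h\|,t\}\,\big(\omega_t(\KK)/t+2u\big)\quad\text{for all }h\in\KK .
\end{equation}

\subsection{Two Useful Tools}
\begin{fact}[Extended matrix deviation inequality \cite{CL}]\label{f:mdi}
Let $0\in\KK\subset\R^n\times\R^m$ and $t,s>0$. With probability at least $1-e^{-s^2}$,
\[
\sup_{(h,e)\in\KK\cap t\B}\Big|\,\|\Phi h+\sqrt m\,e\|-\sqrt m\,\|(h,e)\|\,\Big|\le C\big(\omega_t(\KK)+st\big).
\]
\end{fact}
The statement in \cite{CL} uses the Gaussian complexity, which is at most twice the width for a set containing the origin.

\begin{fact}[Gordon's comparison {\cite{Gor}, \cite[Theorem 3]{TOH}}]\label{f:gordon}
Let $H$ be an $m\times k$ standard Gaussian matrix, let $u$ and $b$ range over compact subsets of $\R^k$ and $\R^m$, and let $\varphi$ be continuous. For every $r\in\R$,
\[
\PP\Big\{\min_u\max_b\big[\ip{b}{Hu}+\varphi(b)\big]<r\Big\}
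\le2\,\PP\Big\{\min_u\max_b\big[\|u\|\ip{\gamma}{b}+\|b\|\ip{\gamma'}{u}+\varphi(b)\big]\le r\Big\}.
\]
\end{fact}

\section{Main Results}

Put $g=\Phi\xs$. As in \cite{PV,SCL}, the non-linearity enters through
\[
\mu=\E[\bar y_1g_1],\qquad z=\bar y-\mu g,\qquad\sigma^2=\E z_1^2 .
\]
We assume $\mu,\sigma>0$ and set $\nu=\min\{\mu,\sigma\}$. A negative $\mu$ is handled by changing the sign of $\xs$. Let $I_1$ consist of the first $\lfloor m/2\rfloor$ rows and $I_2$ of the others. All we need from $f$ is the event
\begin{equation}\label{eq:E0}
\|z\|\le2\sigma\sqrt m,\qquad|\ip{g_I}{z_I}|\le10^{-4}\nu m\quad(I=I_1,I_2),
\end{equation}
whose failure probability we call $p_m$. It depends only on $f$ and $m$. Since $\E g_1z_1=0$, the law of large numbers gives $p_m\to0$. In the sub-Gaussian setting of \cite{SCL}, Bernstein's inequality gives $p_m\le6\exp(-cm\nu^2\sigma^2/(\psi+\mu)^4)$.

Suppose that $\theta^\star:=(\mu\xs,\vs)\in\TT$ almost surely. Let $\cS$ be a known set containing $\mu\xs$, for instance the closure of the projection of $\TT$ onto $\R^n$. The following procedure uses $\TT$, $\cS$ and $\sigma$, but neither $f$ nor $\mu$. Its dither level is $\tau=A\sigma$, where $A$ is an absolute constant fixed in the proof.

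\smallskip\noindent\textbf{Dithered alternating Lasso.}
Compute a solution $(x_0,v_0)$ of \eqref{eq:tlasso}. With $J=\lceil\sqrt m\rceil$ and $N=\lceil\log_2m\rceil$, set
\[
d_0=\frac{x_0}{\|x_0\|},\qquad a=\sigma\max\Big\{\Big\lfloor\frac{\|x_0\|}{\sigma}\Big\rfloor-8,\,0\Big\},\qquad
\Lambda_a=\Big\{1+\frac{j}{400J}\cdot\frac{\sigma}{a+\sigma}:\ j=-J,\dots,J\Big\}.
\]
For $\ell=0,\dots,N-1$, carry out two steps.
\begin{enumerate}
\item \emph{Clean.} Draw a fresh $\xi_\ell\sim\NN(0,I_{n+m})$. Let $(x',v')$ be a point of $\TT$ nearest to
\begin{equation}\label{eq:clean}
\Big(ad_\ell,\ \frac{y-a\Phi d_\ell}{\sqrt m}\Big)+\frac{\tau\xi_\ell}{\sqrt m},
\end{equation}
and put $\tilde y=y-\sqrt m\,v'$.
\item \emph{Refit.} For each $\lambda\in\Lambda_a$, let $x_\lambda$ solve \eqref{eq:lasso} with data $(\Phi_{I_1},\lambda\tilde y_{I_1})$. Choose $\hat\lambda$ to minimize the distance from $\tilde y_{I_2}$ to the span of $\Phi_{I_2}x_\lambda$. Put $d_{\ell+1}=x_{\hat\lambda}/\|x_{\hat\lambda}\|$.
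\end{enumerate}
The output is $\hat x=d_N$. When $\TT$ and $\cS$ are convex, the procedure solves $O(\sqrt m\log m)$ convex programs.

\begin{theorem}\label{t:cone}
Let $\DD_x=\DD(\cS,\mu\xs)$. Let $\DD$ be a fixed cone containing $\TT-\theta^\star$ almost surely; for fixed $\vs$, take $\DD=\DD(\TT,\theta^\star)$. If
\begin{equation}\label{eq:m1}
m\ge C\big[(1+\sigma^2/\mu^2)\,\omega_1(\DD)^2+\omega_1(\DD_x)^2\big],
\end{equation}
then for $1\le s\le c\sqrt m$, with probability at least $1-Ce^{-s^2}-p_m$,
\[
\mu\|\hat x-\xs\|\le\frac{C\sigma}{\sqrt m}\big[\omega_1(\DD_x)+\sqrt{\log m}+s\big].
\]
\end{theorem}

\begin{remark}[Relation to \cite{SCL}]
For a product $\TT=\cS\times\VV$ we have $\omega_1(\DD_x)\le\omega_1(\DD)$. Up to its constant, \eqref{eq:m1} then holds whenever the right side of \eqref{eq:old} is below $\mu$, that is, whenever \eqref{eq:old} says anything about $\xs$. For example, take a $k$-sparse signal, a fixed $\epsilon m$-sparse corruption with a small constant $\epsilon$, and $\ell_1$ balls of the exact radii. The bound on $\mu\|\hat x-\xs\|$ improves from order
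\[
(\sigma+\psi+\mu)\sqrt{\frac{k\log(en/k)}{m}+\epsilon\log\frac1\epsilon}
\qquad\text{to order}\qquad
\sigma\sqrt{\frac{k\log(en/k)+\log m}{m}} .
\]
The improvement concerns $\xs$. For $\vs$ and $\mu$ we keep the estimates $v_0$ and $\|x_0\|$, to which \eqref{eq:old} applies as before. For a non-product $\TT$, the width of $\DD_x$ can exceed that of $\DD$, and then $d_0$ may have the better bound.
\end{remark}

\begin{remark}[Knowledge of $\sigma$]
The proofs use $\sigma$ only through \eqref{eq:E0}, so any upper bound can replace it throughout. Under the assumptions of \cite{SCL} it can also be estimated. If the right side of \eqref{eq:old} is at most $c\sigma$, the proof of \cite[Theorem 1]{SCL} shows that the residual of \eqref{eq:tlasso} is within $\sigma\sqrt m/4$ of $z$. Its norm $\rho$ then lies in $[\sigma\sqrt m/4,\,2\sigma\sqrt m]$ with high probability. Rounding $4\rho/\sqrt m$ up to a power of two gives one of at most five fixed numbers in $[\sigma,16\sigma]$, and a union bound covers them all.
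\end{remark}

Tangent cones are uninformative at interior points. The next theorem, the counterpart of \cite[Theorem 2]{SCL}, covers that case. The corruption is measured only at the noise scale $\sigma$, however small the target accuracy $t$ is.

\begin{theorem}\label{t:local}
Let $\KK$ and $\KK_x$ be fixed star-shaped sets with $\TT-\theta^\star\subset\KK$ almost surely and $\cS-\mu\xs\subset\KK_x$. If $0<t\le c\sigma$ and
\[
m\ge C\Big[\Big(1+\frac{\sigma^2}{\mu^2}\Big)\frac{\omega_\sigma(\KK)^2}{\sigma^2}+\frac{\omega_t(\KK_x)^2}{t^2}\Big],
\]
then for $1\le s\le c\sqrt m$, with probability at least $1-Ce^{-s^2}-p_m$,
\[
\mu\|\hat x-\xs\|\le Ct+\frac{C\sigma}{\sqrt m}\Big[\frac{\omega_t(\KK_x)}{t}+\sqrt{\log m}+s\Big].
\]
\end{theorem}

If the signal set is a cone, such as the sparse vectors or the low-rank matrices, and the corruption set is convex, one dither is enough and the sample size has leading constant one. Let $P^\perp=I_n-\xs(\xs)^T$.

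\begin{theorem}\label{t:sharp}
Let $\TT=\cS\times\VV$, where $\cS\ni\xs$ is a cone, $\VV$ is convex, and $\vs\in\VV$ is fixed. Put $\DD_x=\DD(\cS,\mu\xs)$, $\DD_v=\DD(\VV,\vs)$ and
\[
\Gamma=\sqrt{m-\omega_1(\DD_v)^2}-\omega_1(\DD_x).
\]
Let $1\le s\le\Gamma/50$ and $\tau\ge16\sigma\sqrt m/\Gamma$. Let $(\tilde x,\tilde v)$ solve \eqref{eq:tlasso} with $y+\tau\xi$ in place of $y$, where $\xi\sim\NN(0,I_m)$ is independent of the data. With probability at least $1-Ce^{-s^2}-p_m$, we have $\|\tilde x-\mu\xs\|\le5\tau\sqrt m/\Gamma$ and
\[
\|P^\perp\tilde x\|\le\frac{4\tau}{\Gamma}\big[\omega_1(\DD_x)+5s\big]\qquad\text{whenever }\ip{\tilde x}{\xs}>0 .
\]
If also $\mu\ge10\tau\sqrt m/\Gamma$, then on the same event
\[
\mu\Big\|\frac{\tilde x}{\|\tilde x\|}-\xs\Big\|\le\frac{8\tau}{\Gamma}\big[\omega_1(\DD_x)+5s\big].
\]
\end{theorem}

\begin{remark}[Relation to corrupted sensing]
We have $\Gamma>0$ exactly when $m>\omega_1(\DD_x)^2+\omega_1(\DD_v)^2$. For convex constraints this is the phase transition of noiseless linear corrupted sensing \cite{FM,SCLp}, and for subspaces it is the dimension count. If $\omega_1(\DD_x)^2+\omega_1(\DD_v)^2\le(1-\eta)m$, then $\Gamma\ge\eta\sqrt m/2$. The choice $\tau=32\sigma/\eta$ then gives the rate $C\eta^{-2}\sigma[\omega_1(\DD_x)+s]/\sqrt m$. For the normalized estimate, this requires a mild non-linearity: $\sigma\le\eta^2\mu/640$ suffices.
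\end{remark}

The term $\sigma\omega_1(\DD_x)/\sqrt m$ is optimal for standard sets, such as sparse vectors, even without corruption \cite{PVY}. Our last result shows that Theorem~\ref{t:cone} fails for the plain $\TT$-Lasso, and that no estimator can avoid its logarithm.

\begin{theorem}\label{t:lower}
Let $\VV$ be the set of $\lfloor\epsilon m\rfloor$-sparse vectors, where $\epsilon>0$ is a sufficiently small absolute constant, and let $m$ be large. Call an instance with $\TT=\cS\times\VV$ admissible if it satisfies \eqref{eq:m1}, $1\le\mu,\sigma\le2$ and $\omega_1(\DD_x)\le6$.
\begin{enumerate}
\item[(a)] There is an admissible instance with $\vs=0$ for which $\|d_0-\xs\|\ge c\epsilon^2$ with probability tending to one as $m\to\infty$.
\item[(b)] There is a set $\cS$ such that every estimator, on some admissible instance, errs by at least $c\sqrt{(\log m)/m}$ in estimating $\xs$ with probability at least $1/3$.
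\end{enumerate}
\end{theorem}

\section{Proofs of Main Results}\label{s:proofs}

Put $G=\Phi P^\perp$, so that $\Phi h=\ip{h}{\xs}g+Gh$. By our assumptions, $G$ is independent of $(g,\bar y,\vs)$. The proof of Theorems~\ref{t:cone} and~\ref{t:local} rests on two lemmas. The first is a standard change of measure, which says that a dither hides any small shift.

\begin{lemma}\label{l:mask}
Let $\xi$ be a standard Gaussian vector independent of a random element $W$, and let $b$ be a function of $W$. For every measurable set $\mathcal B$ and every $\beta\ge0$,
\[
\PP\{(W,\xi+b)\in\mathcal B,\ \|b\|\le\beta\}\le e^{\beta^2/2}\,\PP\{(W,\xi)\in\mathcal B\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Given $W$, the law of $\xi+b$ has density $\exp(\ip{b}{\xi}-\|b\|^2/2)$ with respect to that of $\xi$. The conditional second moment of this density is $e^{\|b\|^2}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

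In the setting of Theorem~\ref{t:local}, write
\[
w=\frac{\omega_\sigma(\KK)}{\sigma},\qquad w_x=\frac{\omega_t(\KK_x)}{t},\qquad
R(u)=t+\frac{\sigma}{\sqrt m}\big(w_x+\sqrt{\log m}+u\big),\qquad
\|h\|_\Phi^2=\|h\|^2+\frac{\|\Phi h\|^2}{m}.
\]
For an absolute constant $c_0$ as small as we wish, we may assume
\begin{equation}\label{eq:small}
t\le c_0\nu,\qquad w+w_x+\sqrt{\log m}+s\le c_0\nu\sqrt m/\sigma .
\end{equation}
Indeed, the hypotheses give $t\le c_0\sigma$, $w\le c_0\nu\sqrt m/(2\sigma)$ and $w_x+\sqrt{\log m}+s\le c_0\sqrt m/2$. So if \eqref{eq:small} fails, then $R(s)\ge c_0\mu/2$, and the theorem follows from $\|\hat x-\xs\|\le2$.

Let $\Omega$ be the event on which \eqref{eq:E0} and the following bounds hold, for $I=I_1,I_2$:
\begin{align}
\|\Phi h+\sqrt m\,e\|&\ge\tfrac12\sqrt m\,\|(h,e)\|&&\text{for }(h,e)\in\KK,\ \|(h,e)\|\ge\sigma,\label{eq:E1}\\
\|\Phi_{I_1}h\|&\ge\tfrac12\sqrt m\,\|h\|&&\text{for }h\in\KK_x,\ \|h\|\ge t,\label{eq:E2}\\
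\|Gh\|&\le\sqrt m\,\|P^\perp h\|+C\sigma(w_x+s)&&\text{for }h\in\KK_x\cap\sigma\B,\label{eq:E3}\\
\tfrac12\sqrt m&\le\|g_I\|\le\sqrt m,\label{eq:E4}\\
|\ip{g_I}{e_I}|&\le\max\{\|(h,e)\|,\sigma\}\,(w+2s)&&\text{for }(h,e)\in\KK.\label{eq:E5}
\end{align}
The first two follow from Fact~\ref{f:mdi} and \eqref{eq:small}, after shrinking the vector to norm $\sigma$ or $t$. The third is Fact~\ref{f:mdi} for $P^\perp(\KK_x\cap\sigma\B)\times\{0\}$, whose width is at most $\sigma w_x$. The last two follow from Fact~\ref{f:conc} and \eqref{eq:star}. Hence $\PP(\Omega)\ge1-Ce^{-s^2}-p_m$.

The second lemma treats the refit step when its input is independent of $G$.

\begin{lemma}\label{l:refit}
There are absolute constants $c_1,C_1$ with the following property. Assume \eqref{eq:small} with $c_0\le c_1$. Fix $a\ge0$ with $\mu-17\sigma\le a\le\mu$, a vector $g$ satisfying \eqref{eq:E4}, and a vector $\tilde z$ with
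\begin{equation}\label{eq:zt}
\|\tilde z\|\le300\sigma\sqrt m,\qquad|\ip{g_I}{\tilde z_I}|\le\nu m/4000\quad(I=I_1,I_2).
\end{equation}
Let $d$ be the output of the refit step for $\tilde y=\mu g+\tilde z$, and let $s\le u\le c_1\nu\sqrt m/\sigma$. The probability over $G$ that \eqref{eq:E2} and \eqref{eq:E3} hold but $\mu\|d-\xs\|_\Phi>C_1R(u)$ is at most $Ce^{-u^2}$.
\end{lemma}
The proof is in Appendix~\ref{a:refit}.

\subsection{Proof of Theorems~\ref{t:cone} and~\ref{t:local}}
Theorem~\ref{t:cone} is the case $\KK=\DD$, $\KK_x=\DD_x$, $t=\sigma/m$ of Theorem~\ref{t:local}, so we prove the latter. Fix $A=\max\{2C_1,88/c_1\}$, and then take $c_0$ small in terms of $A$, $c_1$ and $C_1$.

\textbf{Step 1: Initialization.} Let $(h,e)=(x_0,v_0)-\theta^\star$. On $\Omega$, optimality gives $\|\Phi h+\sqrt m\,e\|\le2\|z\|\le4\sigma\sqrt m$. By \eqref{eq:E1}, $\|(h,e)\|\le8\sigma$, and therefore $\|\Phi h\|\le12\sigma\sqrt m$. In particular $|\|x_0\|-\mu|\le8\sigma$, so $a$ lies in the fixed set
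\[
\mathcal A=\{0,\sigma,2\sigma,\dots\}\cap[\mu-17\sigma,\mu],\qquad|\mathcal A|\le18 .
\]
Since $a\le\|x_0\|$ and $\|\xs\|_\Phi\le3$, we also have
\begin{equation}\label{eq:init}
a\|d_0-\xs\|_\Phi\le\big\|x_0-\|x_0\|\xs\big\|_\Phi\le\|h\|_\Phi+24\sigma\le44\sigma .
\end{equation}

\textbf{Step 2: An ideal round.} Fix $\bar a\in\mathcal A$ and $0<\varepsilon\le44\sigma$. Put $\beta=\sqrt m\,\varepsilon/\tau$ if $\bar a>0$, and $\beta=0$ otherwise. Let
\[
u=\beta+2\big(s+\sqrt{\log m}\big).
\]
If $\bar a>0$, then $\mu\ge\sigma$, so $\nu=\sigma$, and $\beta\le44\sqrt m/A\le c_1\sqrt m/2$. In both cases, therefore, $u\le c_1\nu\sqrt m/\sigma$.

Consider one round of the procedure with $(\bar a,\xs)$ in place of $(a,d_\ell)$ and with dither $\xi$. It projects $q+\tau\xi/\sqrt m$ onto $\TT$, where $q=(\bar a\xs,(y-\bar ag)/\sqrt m)$. Under \eqref{eq:E0} and \eqref{eq:E4},
\[
\|q-\theta^\star\|\le(\mu-\bar a)\Big(1+\frac{\|g\|}{\sqrt m}\Big)+\frac{\|z\|}{\sqrt m}\le53\sigma .
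\]
Write the projection as $\theta^\star+\Delta$, with $\Delta=(\Delta_x,\Delta_v)\in\KK$. Comparison with $\theta^\star\in\TT$ gives
$\|\Delta\|^2\le2\ip{\Delta}{q-\theta^\star+\tau\xi/\sqrt m}$.
Apply \eqref{eq:star} to $\xi$ at scale $\sigma$. Outside an event for $\xi$ of probability $e^{-u^2}$,
\[
\|\Delta\|\le106\sigma+\frac{2\tau(w+2u)}{\sqrt m}\le106\sigma+4\varepsilon+8Ac_0\sigma\le284\sigma .
\]
The cleaned data are $\mu g+\tilde z$, with $\tilde z=z-\sqrt m\,\Delta_v$. Thus $\|\tilde z\|\le286\sigma\sqrt m$. Under \eqref{eq:E5}, also
\[
|\ip{g_I}{\tilde z_I}|\le10^{-4}\nu m+284\sigma\sqrt m\,(w+2s)\le\nu m/4000 ,
\]
so \eqref{eq:zt} holds.

The vector $\tilde z$ and all the events just used are determined by $(g,\bar y,\vs,\xi)$, which is independent of $G$. We may therefore condition on these variables and apply Lemma~\ref{l:refit}. Since $C_1R(u)\le C_1\varepsilon/A+3C_1R(s)$, the output $d$ of the ideal round satisfies
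\begin{equation}\label{eq:ideal}
\PP\big(\Omega\cap\{\mu\|d-\xs\|_\Phi>\varepsilon/2+3C_1R(s)\}\big)\le Ce^{-u^2}.
\end{equation}

\textbf{Step 3: The actual rounds.} Let $W$ consist of $(\Phi,\bar y,\vs)$ and $\xi_0,\dots,\xi_{\ell-1}$. When $a=\bar a$, the point \eqref{eq:clean} equals $q+\tau(\xi_\ell+b)/\sqrt m$, where
\[
b=\frac{\bar a}{\tau}\big(\sqrt m\,(d_\ell-\xs),\,-\Phi(d_\ell-\xs)\big),\qquad
\|b\|=\frac{\sqrt m}{\tau}\,\bar a\|d_\ell-\xs\|_\Phi .
\]
So round $\ell$ is exactly the ideal round with dither $\xi_\ell+b$. The shift $b$ is a function of $W$, and $\bar a\|d_\ell-\xs\|_\Phi\le\varepsilon$ implies $\|b\|\le\beta$. Apply Lemma~\ref{l:mask} to the event in \eqref{eq:ideal}, use $u^2-\beta^2\ge4(s^2+\log m)$, and sum over $\bar a\in\mathcal A$. This gives
\begin{equation}\label{eq:round}
\PP\big(\Omega\cap\{a\|d_\ell-\xs\|_\Phi\le\varepsilon\}\cap\{\mu\|d_{\ell+1}-\xs\|_\Phi>\varepsilon/2+3C_1R(s)\}\big)\le Ce^{-s^2}/m .
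\end{equation}
Set $\varepsilon_0=44\sigma$ and $\varepsilon_{\ell+1}=\varepsilon_\ell/2+3C_1R(s)$. By \eqref{eq:small}, every $\varepsilon_\ell$ is at most $44\sigma$. Starting from \eqref{eq:init}, apply \eqref{eq:round} with $\varepsilon=\varepsilon_\ell$ for $\ell=0,\dots,N-1$, recalling that $a\le\mu$ on $\Omega$. With probability at least $\PP(\Omega)-CNe^{-s^2}/m$,
\[
\mu\|d_N-\xs\|\le\varepsilon_N\le44\sigma/m+6C_1R(s)\le CR(s).
\]
This proves Theorem~\ref{t:local}.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:sharp}}
We use Fact~\ref{f:gordon} in the following form.

\begin{lemma}\label{l:gordon}
Let $F:\R^m\to\R$ be convex and $1$-Lipschitz, let $\CC\subset\R^k$ be a cone, let $H$ be an $m\times k$ standard Gaussian matrix, and let $\varepsilon,s>0$. With probability at least $1-4e^{-s^2}$,
\[
F(Hu)\ge\E F(\varepsilon\gamma)-\varepsilon\big(\omega_1(\CC)+3s\big)\quad\text{for all }u\in\CC\text{ with }\|u\|=\varepsilon .
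\]
\end{lemma}
\begin{proof}
We may take $\CC$ closed and nonzero. Let $r$ be the claimed lower bound and $X=\sup_{u\in\CC\cap\B}\ip{-\gamma'}{u}\ge0$. Write $F$ as an increasing limit of functions $F_j$, each a finite maximum of affine functions with slopes in $\B$. For $F_j$, the second min-max in Fact~\ref{f:gordon} is at least $F_j(\varepsilon\gamma)-\varepsilon X$. Letting $j\to\infty$ bounds the failure probability by $2\PP\{F(\varepsilon\gamma)-\varepsilon X\le r\}$. Now apply Fact~\ref{f:conc} to both terms, noting that $2\sqrt2<3$.
\end{proof}

Write $w_x=\omega_1(\DD_x)$. We work on the event that $\|z\|\le2\sigma\sqrt m$ and $\|\xi\|\le2\sqrt m$, which fails with probability at most $p_m+e^{-s^2}$. Each further estimate below fails with probability at most $4e^{-s^2}$.

\textbf{Step 1: Distance to the corruption cone.} Since $\DD_v$ is a cone,
\[
\dist(\gamma,\DD_v)^2=\|\gamma\|^2-\Big(\sup_{e\in\DD_v\cap\B}\ip{\gamma}{e}\Big)^2 .
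\]
The distance and the supremum both have variance at most one. Hence $(\E\dist(\gamma,\DD_v))^2\ge m-\omega_1(\DD_v)^2-2$, and $\E\dist(\gamma,\DD_v)\ge\Gamma+w_x-\sqrt2$.

Apply Lemma~\ref{l:gordon} to the convex function $\dist(\cdot,\DD_v)$ twice. First take $H=[\xi,g]$ and $\CC=\R^2$, of width at most $\sqrt2$. Then take $H=[\xi,-\Phi]$ and $\CC=\R\times\DD_x$, of width at most $w_x+1$. By homogeneity,
\begin{equation}\label{eq:dist}
\dist(\xi,\DD_v+\R g)\ge\Gamma+w_x-6s,\qquad
\dist(\tau\xi-\Phi h,\DD_v)\ge\tfrac12\Gamma\|h\|\quad(h\in\DD_x).
\end{equation}
The optimal value of the program is at most $\|z+\tau\xi\|$, and $\sigma\le\tau/16$. The second inequality in \eqref{eq:dist} therefore yields
\[
\tfrac12\Gamma\|\tilde x-\mu\xs\|\le2\|z\|+\tau\|\xi\|\le\tfrac94\tau\sqrt m ,
\]
which gives the first assertion.

\textbf{Step 2: Problem reduction.} Define
\[
\MM=\sqrt m\,(\VV-\vs)+\{\alpha g:\alpha\ge-\mu\},\qquad F(\zeta)=\dist(z+\zeta,\MM),\qquad F_0=F(\tau\xi).
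\]
The set $\MM$ is convex and contains $0$. The function $F$ is convex, $1$-Lipschitz and independent of $(G,\xi)$. Moreover, $F_0$ is the infimum of the objective over the feasible points $(\alpha\xs,v)$ with $\alpha\ge0$ and $v\in\VV$.

Suppose that $\tilde\alpha=\ip{\tilde x}{\xs}>0$. Because $\cS$ is a cone, the vector $\tilde p=P^\perp\tilde x=(\tilde\alpha/\mu)(\mu\tilde x/\tilde\alpha-\mu\xs)$ lies in $\CC:=\DD_x\cap(\xs)^\perp$. Optimality gives
\begin{equation}\label{eq:opt}
F(\tau\xi-G\tilde p)\le F_0 .
\end{equation}
Put $Q=w_x+5s$. Define $\phi\in(0,\pi/2)$ and $\varepsilon$ by
\[
\tan\frac\phi2=\frac{Q}{Q+\Gamma/2},\qquad
\varepsilon=\tau\tan\phi\le\frac{2\tau\tan(\phi/2)}{1-\tan(\phi/2)}=\frac{4\tau Q}{\Gamma}.
\]
It suffices to show that $F(\tau\xi-Gp)>F_0$ for all $p\in\CC$ of norm $\varepsilon$. Convexity and \eqref{eq:opt} then force $\|\tilde p\|<\varepsilon$. By Lemma~\ref{l:gordon}, applied conditionally on $(g,z,\xi)$, all such $p$ satisfy
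\begin{equation}\label{eq:g3}
F(\tau\xi-Gp)\ge\E_\gamma F(\tau\xi+\varepsilon\gamma)-\varepsilon(w_x+3s).
\end{equation}

\textbf{Step 3: Growth produced by the dither.} Let
\[
Y=\E_\gamma F\big(\tau(\xi\cos\phi+\gamma\sin\phi)\big)-F(\tau\xi).
\]
Following \cite{Sch}, write the two arguments of $F$ as $U+V$ and $U-V$. Then $U$ and $V$ are independent, and $V\sim\NN(0,\tau^2\sin^2(\phi/2)I_m)$. Given $(g,z,U)$, the difference $F(U+V)-F(U-V)$ is odd and $2$-Lipschitz in $V$. Fact~\ref{f:conc} and Jensen's inequality give $\E e^{rY}\le\exp(2r^2\tau^2\sin^2(\phi/2))$ for all $r$. So with probability at least $1-e^{-s^2}$,
\[
Y\ge-2\sqrt2\,s\tau\sin(\phi/2)\ge-2s\tau\sin\phi .
\]
For $\lambda\ge1$ we have $\MM\subset\lambda\MM$, and hence
\[
F(\lambda\zeta)\ge\lambda\dist(z/\lambda+\zeta,\MM)\ge\lambda F(\zeta)-(\lambda-1)\|z\| .
\]
Take $\zeta=\tau(\xi\cos\phi+\gamma\sin\phi)$ and $\lambda=1/\cos\phi$, for which $(\lambda-1)\tau=\varepsilon\tan(\phi/2)$. We obtain
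\begin{equation}\label{eq:growth}
\E_\gamma F(\tau\xi+\varepsilon\gamma)\ge F_0+\varepsilon\tan\frac\phi2\cdot\frac{F_0-\|z\|}{\tau}-2s\varepsilon .
\end{equation}
Since $\MM\subset\DD_v+\R g$, the first inequality in \eqref{eq:dist} gives
\[
\frac{F_0-\|z\|}{\tau}\ge\Gamma+w_x-6s-\frac{2\|z\|}{\tau}\ge Q+\frac34\Gamma-11s>Q+\frac\Gamma2 .
\]
Together with \eqref{eq:g3} and \eqref{eq:growth}, this shows that $F(\tau\xi-Gp)>F_0$, and proves the second assertion.

Finally, if $\mu\ge10\tau\sqrt m/\Gamma$, the first assertion gives $\tilde\alpha\ge\mu/2$. The distance between $\tilde x/\|\tilde x\|$ and $\xs$ is at most the tangent $\|\tilde p\|/\tilde\alpha$ of the angle between them, which gives the third assertion.\hfill$\square$

\smallskip
Theorem~\ref{t:lower} is proved in Appendix~\ref{a:lower}.

\section{Conclusion}
For oblivious or signal-dependent corruption, the width of the corruption set governs how many measurements are needed, but it can be removed from the error of the signal estimate. Two questions remain. The first is whether the threshold of Theorem~\ref{t:sharp} can be reached for arbitrary signal sets and strong non-linearities. The second is what survives for non-Gaussian sensing matrices, where $G$ is no longer independent of the measurements.

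\appendices
\section{Proof of Lemma~\ref{l:refit}}\label{a:refit}
On either half $I$, write $\tilde y_I=\alpha g_I+r$ with $r\perp g_I$. By \eqref{eq:E4} and \eqref{eq:zt},
\[
|\alpha-\mu|\le\nu/1000,\qquad\|r\|\le300\sigma\sqrt m .
\]
In Step 1, the symbols $\Phi,G,g,\tilde y,\alpha,r$ refer to $I_1$. In Step 2 they refer to $I_2$.

\textbf{Step 1: The candidates.} Put $\kappa=\sigma/(a+\sigma)$. The bounds on $a$ give $\nu/(2\mu)\le\kappa\le17\nu/\mu$. Thus every $\lambda\in\Lambda_a$ satisfies $0<\lambda\le2$ and
\[
|\lambda\alpha-\mu|\le\kappa\alpha/400+|\alpha-\mu|\le\nu/20 .
\]
Also $|\mu/\alpha-1|\le\nu/(999\mu)\le\kappa/400$. So some $\lambda^\circ\in\Lambda_a$ satisfies $|\lambda^\circ\alpha-\mu|\le\kappa\alpha/(400J)\le\sigma/\sqrt m$.

Let $h_\lambda=x_\lambda-\mu\xs\in\KK_x$. Since $\mu\xs$ is feasible and $r\perp g$,
\[
\|\Phi h_\lambda\|^2\le2(\lambda\alpha-\mu)\ip{\Phi h_\lambda}{g}+2\lambda\ip{h_\lambda}{G^Tr}.
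\]
The vector $G^Tr$ has the law of $\|r\|P^\perp\gamma$. By \eqref{eq:star}, with probability at least $1-e^{-u^2}$, we have $\ip{h}{G^Tr}\le\|r\|\|h\|(w_x+2u)$ for all $h\in\KK_x$ with $\|h\|\ge t$. Combining this with \eqref{eq:E2} and $\|g\|\le\sqrt m$ gives, for every $\lambda$,
\[
\|h_\lambda\|\le t+4|\lambda\alpha-\mu|+C\sigma(w_x+u)/\sqrt m .
\]
For small $c_1$, it follows that $\|h_\lambda\|\le\nu/2$ for every $\lambda$, and that $\|h_{\lambda^\circ}\|\le CR(u)$. We can therefore write
\[
x_\lambda=b_\lambda(\xs+p_\lambda),\qquad b_\lambda\ge\mu/2,\qquad p_\lambda=P^\perp h_\lambda/b_\lambda ,
\]
with $\|p_\lambda\|\le1$ and $\mu\|p_{\lambda^\circ}\|\le CR(u)$.

\textbf{Step 2: The selection.} The $2J+1$ vectors $p_\lambda$ are independent of the rows of $G$ in $I_2$. Put $L=C(\sqrt{\log m}+u)$, which is at most $\sqrt m/4$ for small $c_1$. By Fact~\ref{f:conc} and a union bound, with probability at least $1-Ce^{-u^2}$, every $p=p_\lambda$ satisfies
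\[
|\ip{r}{Gp}|\le L\|r\|\|p\|,\qquad|\ip{g}{Gp}|\le L\|g\|\|p\|,\qquad\tfrac12\sqrt m\,\|p\|\le\|Gp\|\le\sqrt m\,\|p\| .
\]
In particular $|\ip{g}{Gp}|\le\frac12\|g\|\|Gp\|$. For $b\in\R$, let $k=b(\xs+p)-\alpha\xs$. Then $\Phi k=(b-\alpha)g+bGp$, so
\[
\|\Phi k\|^2\ge\tfrac12\big((b-\alpha)^2\|g\|^2+b^2\|Gp\|^2\big)\ge m\|k\|^2/8 .
\]
Consequently,
\[
\|\tilde y-b\Phi(\xs+p)\|^2-\|r\|^2=\|\Phi k\|^2-2b\ip{r}{Gp}\ge m\|k\|^2/8-2L\|r\|\|k\| .
\]
The selection rule minimizes the left side over $(\lambda,b)$. At $(\lambda^\circ,\alpha)$ its value is at most $m\alpha^2\|p_{\lambda^\circ}\|^2+2L\|r\|\alpha\|p_{\lambda^\circ}\|$. So the vector $\hat k$ of the minimizing pair obeys
\[
\|\hat k\|\le C\big(\alpha\|p_{\lambda^\circ}\|+L\|r\|/m\big)\le CR(u).
\]
Write $\hat p=p_{\hat\lambda}$. The distance from $\alpha\xs$ to the span of $\xs+\hat p$ is $\alpha\|\hat p\|/\sqrt{1+\|\hat p\|^2}\ge\alpha\|\hat p\|/\sqrt2$, and it is at most $\|\hat k\|$. Hence $\mu\|\hat p\|\le CR(u)$.

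\textbf{Step 3: The norm $\|\cdot\|_\Phi$.} We return to all $m$ rows. Since $d=(\xs+\hat p)/\sqrt{1+\|\hat p\|^2}$, we have
\[
\|d-\xs\|\le\|\hat p\|,\qquad\|\Phi(d-\xs)\|\le2\sqrt m\,\|\hat p\|+\|G\hat p\| .
\]
Applying \eqref{eq:E3} to $h_{\hat\lambda}\in\KK_x\cap\sigma\B$ and using $b_{\hat\lambda}\ge\mu/2$ gives
\[
\mu\|G\hat p\|\le\sqrt m\,\mu\|\hat p\|+C\sigma(w_x+s).
\]
These bounds yield $\mu\|d-\xs\|_\Phi\le C_1R(u)$. None of the constants depends on $A$.\hfill$\square$

\section{Proof of Theorem~\ref{t:lower}}\label{a:lower}
Let $k=\lfloor\epsilon m\rfloor$. In both parts, take $\DD$ to be the product of $\DD_x$ with the cone of $2k$-sparse vectors. A union bound over supports gives $\omega_1(\DD)\le\omega_1(\DD_x)+C\sqrt{k\log(em/k)}$. So for small $\epsilon$ and large $m$, condition \eqref{eq:m1} follows from the other admissibility conditions.

\textbf{Part (a).} Let $n=2$, $\xs=(1,0)$, $\cS=\{1\}\times\R$ and $f_i(g)=g+\zeta_i$, with independent uniform signs $\zeta_i$. Then $\mu=\sigma=1$ and $\omega_1(\DD_x)\le1$. The variables $\eta_i=\zeta_i\Phi_{i2}$ are i.i.d.\ standard normal. After minimizing over $v$, the solution is $x_0=(1,\hat h)$, where $\hat h$ minimizes
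\[
\Psi(h)=\min_{|I|=m-k}\ \sum_{i\in I}\big(h^2\eta_i^2-2h\eta_i\big).
\]
With probability tending to one, $\sum_i|\eta_i|\le m$, so that $\Psi(h)\ge-2m|h|$ for all $h$. For $\epsilon<1/10$, with probability tending to one, at least $k$ of the $\eta_i$ are below $-1$. Discarding $k$ of these leaves $\sum_{i\in I}\eta_i\ge k+\sum_{i\le m}\eta_i$. By the law of large numbers, $\Psi(\epsilon)\le-\frac23\epsilon^2m$ with probability tending to one. Thus $|\hat h|\ge\epsilon^2/3$, and $\|d_0-\xs\|\ge c\epsilon^2$.

\textbf{Part (b).} Let $M=\lfloor m^{1/4}\rfloor$ and $\delta^2=(\log M)/(4m)$, so that $M\delta\to0$. In $\R^{M+1}$, with standard basis $e_0,\dots,e_M$, put
\[
x_j=\sqrt{1-\delta^2}\,e_0+\delta e_j,\qquad\mu_j=1+j\delta,\qquad\cS=\{\mu_jx_j:1\le j\le M\}.
\]
In instance $j$, let $\xs=x_j$ and
\[
f_i(g)=g+\zeta_i+\frac{2j\delta}{\epsilon}B_ig ,
\]
with independent $\zeta_i\sim\NN(0,1)$ and $B_i\sim\mathrm{Bernoulli}(\epsilon/2)$. Then $\mu=\mu_j\in[1,2]$ and $1\le\sigma^2\le1+2(M\delta)^2/\epsilon\le2$.

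For $l\ne j$, the vector $\mu_lx_l-\mu_jx_j$ has norm at least $|l-j|\delta$. It is the sum of $\mu_l\delta e_l$ and a vector in the span of $e_0,e_j$. Therefore
\[
\omega_1(\DD_x)\le\sqrt2+2\E\max_{l\ne j}\frac{|\gamma_l|}{|l-j|}\le\sqrt2+2\Big(\sum_{l\ne j}\frac1{(l-j)^2}\Big)^{1/2}\le6 .
\]
Set $\sqrt m\,\vs_i=-(2j\delta/\epsilon)B_ig_i$ if $\sum_iB_i\le k$, and $\vs=0$ otherwise. The instance is admissible, and outside an event of probability $o(1)$ the data are $y=\Phi x_j+\zeta$.

In these $M$ linear models, the signals are at mutual distance $\sqrt2\delta$, and the laws of $(\Phi,y)$ have pairwise Kullback--Leibler divergence $m\delta^2=(\log M)/4$. By Fano's inequality, every test for $j$ has average error probability at least $3/4-\log2/\log M\ge1/2$. Hence every estimator, in some instance, errs by at least $\delta/\sqrt2\ge c\sqrt{(\log m)/m}$ with probability at least $1/2-o(1)$.\hfill$\square$

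\begin{thebibliography}{99}
\bibitem{PV} Y. Plan and R. Vershynin, ``The generalized Lasso with non-linear observations,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{SCL} Z. Sun, W. Cui, and Y. Liu, ``Recovery of structured signals from corrupted non-linear measurements,'' arXiv:1901.08349, 2019.
\bibitem{FM} R. Foygel and L. Mackey, ``Corrupted sensing: Novel guarantees for separating structured signals,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{CL} J. Chen and Y. Liu, ``Stable recovery of structured signals from corrupted sub-Gaussian measurements,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{SCLq} Z. Sun, W. Cui, and Y. Liu, ``Quantized corrupted sensing with random dithering,'' \emph{IEEE Trans. Signal Process.}, 2022.
\bibitem{CLDN} J. Chen, Z. Liu, M. Ding, and M. K. Ng, ``Uniform recovery guarantees for quantized corrupted sensing using structured or generative priors,'' arXiv:2401.08402, 2024.
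\bibitem{GB} Q. Gu and A. Banerjee, ``High dimensional structured superposition models,'' arXiv:1705.10886, 2017.
\bibitem{DT} A. S. Dalalyan and P. Thompson, ``Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator,'' arXiv:1904.06288, 2019.
\bibitem{SBRJ} A. S. Suggala, K. Bhatia, P. Ravikumar, and P. Jain, ``Adaptive hard thresholding for near-optimal consistent robust regression,'' arXiv:1903.08192, 2019.
\bibitem{dNS} T. d'Orsi, G. Novikov, and D. Steurer, ``Consistent regression when oblivious outliers overwhelm,'' arXiv:2009.14774, 2020.
\bibitem{dLN} T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel, ``Consistent estimation for PCA and sparse regression with oblivious outliers,'' arXiv:2111.02966, 2021.
\bibitem{DKPT} I. Diakonikolas, S. Karmalkar, J. Park, and C. Tzamos, ``Distribution-independent regression for generalized linear models with oblivious corruptions,'' arXiv:2309.11657, 2023.
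\bibitem{Tak} R. Takbiri, ``Demixing sparse signals from nonlinear observations using generalized non-convex regularization,'' arXiv:2607.10618, 2026.
\bibitem{FS} D. J. Foster and V. Syrgkanis, ``Orthogonal statistical learning,'' arXiv:1901.09036, 2019.
\bibitem{DFH} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. STOC}, 2015.
\bibitem{RZ} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{PVY} Y. Plan, R. Vershynin, and E. Yudovina, ``High-dimensional estimation with geometric constraints,'' \emph{Inf. Inference}, 2017.
\bibitem{Gor} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 1988.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' in \emph{Proc. COLT}, 2015.
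\bibitem{Sch} G. Schechtman, ``Two observations regarding embedding subsets of Euclidean spaces in normed spaces,'' \emph{Adv. Math.}, 2006.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{SCLp} Z. Sun, W. Cui, and Y. Liu, ``Phase transitions in recovery of structured signals from corrupted measurements,'' arXiv:2101.00599, 2021.
\end{thebibliography}
\end{document}
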